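\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Exact minimax risk for divergence measures]{Divergence Measures Estimation on Rough Besov Balls: the Exact Minimax Risk and the Price of Asymptotic Normality}
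\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate $\int\phi(f,g)$, with $\phi$ of class $C^4$, from two independent samples of arbitrary sizes. The densities are bounded away from zero and lie in a known wavelet ball of the Besov space $\mathcal B^s_{\infty,\infty}$ on the $d$-dimensional torus, with $0<s\le d/4$. We determine the asymptotic minimax mean squared error together with its constant, which is the value of a Gaussian problem on local wavelet energies. We also determine the best constant among estimators that are asymptotically normal at every pair of densities; it is given by an explicit convex program. For the R\'enyi, Tsallis, Kullback-Leibler and $L_2^2$ measures, the second constant is strictly larger than the first, by a factor of at most $5/4$. Hence, in this range of smoothness, no asymptotically normal estimator of these measures is asymptotically minimax, even locally. The method also gives the exact constant for the squared norm of a signal in Gaussian noise over a Sobolev ellipsoid of smoothness $s<1/4$, and shows that quadratic estimators do not attain it.
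\end{abstract}

\maketitle

\section{Introduction}

\subsection{General Introduction}

This paper asks how accurately a divergence measure between two rough densities can be estimated, and whether the best accuracy is compatible with a Gaussian limit law. Let $D=[0,1)^d$, seen as a torus, and let $p=(f,g)$ be a pair of probability density functions (\textit{pdf}'s) on $D$. We study the functional
\begin{equation}
J(p)=\int_D\phi(f(x),g(x))\,dx .
\end{equation}
With $\mathcal I_\alpha=\int_D f^\alpha g^{1-\alpha}$, $\alpha>0$, $\alpha\ne1$, the main examples are the following.

\medskip\noindent (1) The $L_2^2$ measure $\int_D(f-g)^2$.

\noindent (2) The Tsallis family $\mathcal D_{T,\alpha}=(\mathcal I_\alpha-1)/(\alpha-1)$.

\noindent (3) The R\'enyi family $\mathcal D_{R,\alpha}=(\log\mathcal I_\alpha)/(\alpha-1)$, a smooth function of $\mathcal D_{T,\alpha}$.

\noindent (4) The Kullback-Leibler measure $\mathcal D_{KL}=\int_Df\log(f/g)$.

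\medskip\noindent We work under the usual condition below. Without it, even the rates change; see \cite{hjww} for the entropy.

\medskip\noindent\textbf{Boundedness Assumption (BD).} For given $0<\kappa_1<1<\kappa_2<\infty$, we have $\kappa_1\le f,g\le\kappa_2$.

\subsection{Statistical Estimation}

We observe independent samples $X_1,\dots,X_n$ from $f$ and $Y_1,\dots,Y_m$ from $g$. Two problems are treated together.

\medskip\noindent\textbf{(A)} In the fitting problem, $g$ is known. We write $m=\infty$, and averages over the second sample become integrals against $g$.

\noindent\textbf{(B)} In the comparison problem, both densities are unknown and the ratio of the sizes is arbitrary.

\medskip Ba, Lo and Ba \cite{blb} proposed an asymptotic normality theory for both problems, based on wavelets and on the spaces $\mathcal B^s_{\infty,\infty}$. Their statements concern plug-in estimators, with $d=1$ and $s>1/2$. It is natural to ask how far down in smoothness such a theory can describe the best estimators.

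For smooth densities, normality and optimality go together. Efficient, asymptotically normal estimators of one-sample functionals exist when $s>d/4$ (\cite{br}, \cite{laurent}). Efficient two-sample estimators are given in \cite{bs} under other regularity conditions.

For $s\le d/4$, the theory has been a theory of rates. The rate $n^{-4s/(4s+d)}$ comes from \cite{br}, \cite{bm} and \cite{kp}; see also \cite{tlrv}. For the R\'enyi and Tsallis families, \cite{kkpw} proves this lower bound and the upper bound $n^{-3s/(2s+d)}$. Quadratic $U$-statistics remain asymptotically normal in this range \cite{rltv}.

To our knowledge, the minimax constant for $s\le d/4$ has not been found, even for $\int f^2$ in Gaussian noise. In that model, Donoho and Nussbaum \cite{dn} obtained the best constant among \emph{quadratic} estimators. These are rate optimal on quadratically convex sets such as ellipsoids and hyperrectangles (\cite{dn}, \cite{fan}), though not on all sets \cite{cl}. In a related inverse problem, \cite{bume} expected a quadratic estimator to be sharp. Exact constants are known for signal detection \cite{is} and for adaptive estimation with a logarithmic loss in the rate \cite{klemela}.

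Here we find the minimax constant of $J$ over wavelet Besov balls for every $s\le d/4$. We also find the best constant among asymptotically normal estimators, and we show that the two differ for all the measures (1)--(4).

Several tools are borrowed. The truncation of the cubic term follows the idea of \cite{kp} and \cite{tlrv}. Random sign priors are classical \cite{is}. The identification of a likelihood ratio through its second moment is in the spirit of \cite{janson}. In the limit problem we use Donoho's theory of affine estimation \cite{donoho}. That minimax affine rules can often be improved goes back to \cite{ss}.

\medskip The next subsection fixes the wavelet setting. Section \ref{sec2} states the results and Section \ref{sec3} specializes them. The proofs are in Section \ref{sec4}. The Annexe, Section \ref{annexe}, treats the problem of \cite{dn}.

\subsection{Wavelets estimation of \textit{pdf}'s}

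\begin{assumption}\label{A1}
The system $\{1\}\cup\{\psi_\lambda:\lambda\in\Gamma_j,\ j\ge0\}$ is a periodized tensor-product orthonormal basis of $L_2(D)$, built from continuous and compactly supported wavelets.
\end{assumption}

We recall its standard properties (see \cite{gn}). Each $\lambda\in\Gamma_j$ has a location $x_\lambda\in2^{-j}\mathbb Z^d\cap D$, and each location carries $\nu=2^d-1$ wavelets. The function $\psi_\lambda$ is bounded by $C2^{jd/2}$ and is supported within distance $C2^{-j}$ of $x_\lambda$. The projection $K_j$ on the span of $1$ and of the levels below $j$ has a kernel with
$$|K_j(x,y)|\le C2^{jd}\,1\{|x-y|\le C2^{-j}\}.$$
We write $\beta_\lambda=(\int f\psi_\lambda,\int g\psi_\lambda)\in\R^2$.

\begin{assumption}\label{A2}
For known $M>0$ and $0<s\le d/4$, the pair $p$ belongs to the set $\cF$ of pairs of \textit{pdf}'s which satisfy (BD) and
\begin{equation}\label{ball}
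|\beta_{\lambda,1}|\vee|\beta_{\lambda,2}|\le M2^{-j(s+d/2)},\qquad\lambda\in\Gamma_j,\ j\ge0.
\end{equation}
\end{assumption}

For wavelets of regularity greater than $s$, (\ref{ball}) defines a ball of $\mathcal B^s_{\infty,\infty}$. On $\cF$ we have $\|p-K_jp\|_\infty\le C2^{-js}$. So $\cF$ is compact for the uniform norm, and its members are equicontinuous.

\begin{assumption}\label{A3}
The function $\phi$ is of class $C^4$ on $(0,\infty)^2$, and $n\le m=m_n\le\infty$.
\end{assumption}

The inequality $n\le m$ only labels the samples. All limits are taken as $n\to\infty$. Put
$$
r_n=n^{-\frac{4s}{4s+d}},\qquad j_n=\Big\lceil\frac{2\log_2n}{4s+d}\Big\rceil,\qquad\tau_n=2^{j_n}n^{-\frac2{4s+d}}\in[1,2),\qquad a_n=\frac nm .
$$
At the level $j=j_n+l$, we have
\begin{equation}\label{scale}
2^{-2js}=r_n(\tau_n2^l)^{-2s}\qquad\text{and}\qquad2^{jd}/n^2=r_n^2(\tau_n2^l)^d .
\end{equation}

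Let $\mathbb P_X$ and $\mathbb P_Y$ be the two empirical measures. The \emph{energy} $q(\beta_\lambda)=(\beta_{\lambda,1}^2,\beta_{\lambda,2}^2,\beta_{\lambda,1}\beta_{\lambda,2})$ has the unbiased estimator
$$
U_\lambda=\Big(\sum_{i\ne k}\frac{\psi_\lambda(X_i)\psi_\lambda(X_k)}{n(n-1)},\ \sum_{i\ne k}\frac{\psi_\lambda(Y_i)\psi_\lambda(Y_k)}{m(m-1)},\ \mathbb P_X\psi_\lambda\cdot\mathbb P_Y\psi_\lambda\Big).
$$
For $k=(k_1,k_2):D\to\R^2$ and for weights $w_l:D\to\R^3$, $|l|\le L$, we define the empirical processes of first and second order
\begin{align*}
\mathbb G_n(k)&=\sqrt n\Big(\mathbb P_Xk_1-\int fk_1+\mathbb P_Yk_2-\int gk_2\Big),\\
Z_n(w)&=r_n^{-1}\sum_{|l|\le L}\ \sum_{\lambda\in\Gamma_{j_n+l}}w_l(x_\lambda)\cdot U_\lambda .
\end{align*}

\section{RESULTS}\label{sec2}

\subsection{Main Results}

Assumptions \ref{A1}--\ref{A3} are in force in Sections \ref{sec2}--\ref{sec4}. We first describe the Gaussian problem which produces the constants. Let $\zeta=(p,a,\tau)$ belong to the compact set $\cZ=\cF\times[0,1]\times[1,2]$. Denote partial derivatives of $\phi$ by subscripts, and set
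\begin{gather*}
c=\big(\tfrac12\phi_{11},\tfrac12\phi_{22},\phi_{12}\big)(f,g),\qquad v=(2f^2,\ 2a^2g^2,\ afg),\\
t_l=\tau2^l,\qquad b_l=\nu M^2t_l^{-2s},\qquad\sigma_{l,i}^2(x)=\nu t_l^dv_i(x),\\
\cC=\{u\in\R^3:\ 0\le u_1,u_2\le1,\ u_3^2\le u_1u_2\}.
\end{gather*}
The set $\cC$ is compact and convex, and it contains $q([-1,1]^2)$.

\medskip\noindent\textbf{The Gaussian problem $G(\zeta)$.} With independent white noises $W_{l,i}$ on $D$, we observe
$$
dZ_{l,i}(x)=\theta_{l,i}(x)\,dx+\sigma_{l,i}(x)\,dW_{l,i}(x),\qquad l\in\mathbb Z,\quad i=1,2,3.
$$
The unknown functions $\theta_l:D\to b_l\cC$ are measurable, and only finitely many of them are not zero. We estimate $\Lambda(\theta)=\sum_l\int_Dc\cdot\theta_l$. Let $\cR(\zeta)$ be the minimax mean squared error of this problem.

\medskip One may think of $\theta_l(x)$ as the density of energy at the level $j_n+l$ near $x$. For $z\in\R^3$, put $\osc(z)=\max_{u\in\cC}z\cdot u-\min_{u\in\cC}z\cdot u$. Given square integrable weights $w=(w_l)$, put
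$$
B(w)=\frac12\sum_lb_l\int_D\osc(c-w_l),\qquad V(w)=\sum_{l,i}\int_Dw_{l,i}^2\sigma_{l,i}^2 .
$$
The rule $\sum_l\int w_l\cdot dZ_l$ has variance $V(w)$. After the best constant is added to it, its maximal absolute bias is $B(w)$. So the minimax risk among affine rules is the value of a convex program,
\begin{equation}\label{defA}
\cA(\zeta)=\inf_w\{B(w)^2+V(w)\}.
\end{equation}
Finally, let $h_i=\phi_i(f,g)$ for $i=1,2$, and
$$
\sigma_0^2(\zeta)=\begin{cases}\Var\,h_1(X)+a\,\Var\,h_2(Y)&\text{if }s=d/4,\\0&\text{if }s<d/4.\end{cases}
$$
We denote by $\cR_n^*(p)$ and $\cA_n^*(p)$ the values of $\sigma_0^2+\cR$ and $\sigma_0^2+\cA$ at $(p,a_n,\tau_n)$.

\medskip Our basic tool is a limit theorem along moving densities.

\begin{theorem}\label{thclt}
Let $n$ run through a sequence along which $(p_n,a_n,\tau_n)\to\zeta$ in $\cZ$, and let the data be drawn from $p_n$. Let $k$ be bounded and measurable, and let $w_l$, $|l|\le L$, be bounded and Riemann integrable. Then $(\mathbb G_n(k),Z_n(w)-\E Z_n(w))$ converges in law, with its second moments, to a pair of independent centered Gaussian variables with variances $\Var\,k_1(X)+a\Var\,k_2(Y)$ and $V(w)$.
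\end{theorem}

\noindent\textbf{I - Statements of the main results.}

\medskip For an estimator $\widehat J_n$, put $\risk_n(p)=r_n^{-2}\E_p(\widehat J_n-J(p))^2$. A \emph{region} is a nonempty, relatively open subset $\cO$ of $\cF$. It may be the whole of $\cF$ or an arbitrarily small neighborhood of one pair. When $n/m\to0$, and in particular in problem (A), we also allow nonempty, relatively open subsets of a slice $\{p\in\cF:g=g_0\}$.

\begin{theorem}[Exact minimax risk]\label{thmm}
\textup{(i)} There is a sequence of estimators with $\risk_n(p)\le\cR_n^*(p)+o(1)$, uniformly on $\cF$.

\noindent\textup{(ii)} For every region $\cO$,
$$
\inf_{\widehat J_n}\sup_{p\in\cO}\E_p(\widehat J_n-J(p))^2=n^{-\frac{8s}{4s+d}}\Big(\sup_{p\in\cO}\cR_n^*(p)+o(1)\Big).
$$
\end{theorem}

We say that $(\widehat J_n)$ is \emph{asymptotically normal at $p$} if, under this fixed pair, every limit in law of a subsequence of $r_n^{-1}(\widehat J_n-J(p))$ is Gaussian. Any mean and any variance, zero included, are allowed. By the convergence of types, this holds as soon as $(\widehat J_n-\mu_n)/s_n\rightsquigarrow\cN(0,1)$ for some numbers $\mu_n$ and $s_n>0$. No uniformity in $p$ is required.

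\begin{theorem}[Best asymptotically normal estimators]\label{thnorm}
\textup{(i)} There is a sequence of estimators which is asymptotically normal at every $p\in\cF$ and satisfies $\risk_n(p)\le\cA_n^*(p)+o(1)$, uniformly on $\cF$.

\noindent\textup{(ii)} Any sequence of estimators which is asymptotically normal at every point of a region $\cO$ satisfies
$$\sup_{p\in\cO}\risk_n(p)\ge\sup_{p\in\cO}\cA_n^*(p)-o(1).$$
\end{theorem}

\begin{theorem}[The price of normality]\label{thgap}
The functions $\cR$ and $\cA$ are finite and continuous on $\cZ$, and $\cR\le\cA\le\frac54\cR$. If $\phi_{11}$ does not vanish on $[\kappa_1,\kappa_2]^2$, then
$$\inf_{\cZ}(\cA-\cR)>0 .$$
In that case, if a sequence of estimators is asymptotically normal at every point of a region, the ratio of its maximal risk to the minimax risk over that region has a lower limit greater than one.
\end{theorem}

\begin{remark}
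(a) At $s=d/4$ the rate is $n^{-1/2}$, and $\sigma_0^2$ is the classical variance which appears in \cite{blb}. The local minimax constant exceeds it by exactly $\cR$.

(b) The problem $G(\zeta)$ is unchanged when $\tau$ is doubled. For a fixed ratio $n/m$, the constants are therefore periodic functions of $\log n$.

(c) We give no closed form for $\cR$; none is known even for one bounded normal mean. Lemma \ref{lemfin} approximates it uniformly by finite-dimensional problems. The constants refer to the norm in (\ref{ball}), and our estimators use $s$, $M$, $\kappa_1$ and $\kappa_2$.
\end{remark}

\noindent\textbf{II - Direct extensions.}

\medskip When the second sample is much larger than the first, (\ref{defA}) reduces to a scalar minimization.

\begin{corollary}\label{corone}
If $a=0$, then, with $\omega_l=\min\{|c_1|,\ \mu\,t_l^{-2s-d}f^{-2}\}$,
$$
\cA=\min_{\mu>0}\Big\{\Big(\frac{\nu M^2}2\sum_lt_l^{-2s}\int_D(|c_1|-\omega_l)\Big)^2+2\nu\sum_lt_l^d\int_Df^2\omega_l^2\Big\}.
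$$
\end{corollary}

\begin{corollary}\label{cordelta}
Let $\Psi$ be of class $C^1$, with $\Psi'\ne0$, on an open interval containing $J(\cF)$. Then Theorems \ref{thmm}--\ref{thgap} hold for $\Psi(J)$, with all the constants multiplied by $\Psi'(J(p))^2$.
\end{corollary}

\section{Particular cases}\label{sec3}

For $\phi(x,y)=y\varphi(x/y)$, we have
$$
c=\frac{\varphi''(f/g)}{2g}\Big(1,\ \frac{f^2}{g^2},\ -\frac{2f}g\Big).
$$
If $\varphi''>0$, both $\phi_{11}$ and $\phi_{22}$ are positive. So the condition of Theorem \ref{thgap} holds whichever sample is the smaller. It also holds for the symmetrized measure $(J(f,g)+J(g,f))/2$.

\medskip\noindent\textbf{A - R\'enyi and Tsallis families.} For $\mathcal D_{T,\alpha}$, we have $\varphi''(t)=\alpha t^{\alpha-2}$. By Corollary \ref{cordelta}, the constants of $\mathcal D_{R,\alpha}$ are those of $\mathcal D_{T,\alpha}$ divided by $\mathcal I_\alpha^2$.

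\medskip\noindent\textbf{B - Kullback-Leibler measure.} Here $\varphi''(t)=1/t$.

\medskip\noindent\textbf{C - The $L_2^2$ measure and one-sample functionals.} For the $L_2^2$ measure, $c=(1,1,-2)$. For $\int f^2$ and $\int f\log f$, we take $m=\infty$. Corollary \ref{corone} then applies with $c_1=1$ and $c_1=1/(2f)$ respectively.

\begin{corollary}
Under Assumptions \ref{A1}--\ref{A3}, and for each of these functionals, no sequence of estimators is both asymptotically minimax over a region and asymptotically normal at each of its points.
\end{corollary}

At a pair with $f=g$, the first order variance of these divergence measures is zero, while $\cR$ and $\cA$ are positive. At such a pair, the constants of $\mathcal D_{T,\alpha}$ and $\mathcal D_{R,\alpha}$ are $\alpha^2$ times those of $\mathcal D_{KL}$.

\section{PROOFS}\label{sec4}

Constants denoted by $C$ do not depend on $n$, $\zeta$ or $L$. The symbols $O$ and $o$ refer to $n\to\infty$ with $L$ fixed. Call $\lambda$ \emph{critical} if $\lambda\in\Gamma_{j_n+l}$ with $|l|\le L$, and put $N=2^{j_nd}$. There are $O(N)$ critical wavelets, and the support of each meets $O(1)$ others. By (\ref{scale}), for critical coefficients satisfying (\ref{ball}),
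\begin{equation}\label{orders}
\begin{gathered}
n^{-1/2}\le r_n\asymp N^{1/2}/n,\qquad Nr_n\to\infty,\\
|\beta_\lambda|^2=O(r_n/N),\qquad n|\beta_\lambda|^2=O(N^{-1/2}).
\end{gathered}
\end{equation}

We shall use two consequences of orthonormality. First, if $u_n\to u$ uniformly and $u$ is continuous, then, uniformly over critical $\lambda$ and $\mu$,
\begin{equation}\label{gram}
\int\psi_\lambda\psi_\mu u_n=u(x_\lambda)1\{\lambda=\mu\}+o(1).
\end{equation}
Second, let $\delta=\sum_{j\ge j_n-L}\sum_{\lambda\in\Gamma_j}\beta_\lambda\psi_\lambda$, with coefficients satisfying (\ref{ball}). Then, uniformly in $\delta$ and in $p\in\cF$,
\begin{equation}\label{diag}
\frac12\int\nabla^2\phi(p)[\delta,\delta]=\sum_\lambda c(x_\lambda)\cdot q(\beta_\lambda)+o(r_n).
\end{equation}
To see this, expand the first $\delta$, and freeze $\nabla^2\phi(p)$ at $x_\lambda$ in the term of index $\lambda$. By equicontinuity, the error is $o(1)\|\delta\|_\infty\sum_\lambda|\beta_\lambda|\,\|\psi_\lambda\|_1=o(2^{-2j_ns})$.

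\bigskip\noindent\textbf{A - Proof of Theorem \ref{thclt}.}

\medskip For $Z_n(w)$, we only use that $p_n\to p$ uniformly and that $\sum|\beta_\lambda|^2=O(r_n)$ over the critical indices. The linear part of its Hoeffding decomposition has variance $O(r_n^{-2}n^{-1}\sum|\beta_\lambda|^2)=o(1)$.

The degenerate part is the sum of three orthogonal terms, indexed by the pairs $XX$, $YY$ and $XY$. Their kernels are the doubly centered versions of $H_i(x,y)=\sum_\lambda w_{l,i}(x_\lambda)\psi_\lambda(x)\psi_\lambda(y)$. The centering terms are $O(1)$. By (\ref{gram}),
$$\E H_1(X_1,X_2)^2=\sum_\lambda w_{l,1}(x_\lambda)^2f(x_\lambda)^2+o(N).$$
The same holds for $H_2$ and $H_3$, with $g^2$ and $fg$ in place of $f^2$. In the variance, these moments are multiplied by $r_n^{-2}$ and by $2/(n(n-1))$, $2/(m(m-1))$ and $1/(nm)$ respectively. By (\ref{scale}) and the convergence of Riemann sums, the variance tends to $V(w)$.

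Suppose $V(w)>0$, the other case being trivial. Pool the samples and write the degenerate part as $\sum_{i<j}W_{ij}$. By de Jong's theorem \cite[Proposition 3.2]{dejong}, such a sum of degenerate terms is asymptotically normal if the three sums over distinct indices
$$\sum\E W_{ij}^4,\qquad\sum\E W_{ij}^2W_{ik}^2,\qquad\sum\E W_{ij}W_{jk}W_{kl}W_{li}$$
are negligible with respect to its squared variance. Give the weight $\omega_i=1/n$ to each $X$ and $\omega_i=1/m$ to each $Y$, so that $\sum\omega_i^e\le2n^{1-e}$ for $e\ge1$. Then $|W_{ij}|\le r_n^{-1}\omega_i\omega_j\bar H$, for a symmetric kernel with $\sup\bar H=O(N)$ and $\sup_x\int\bar H(x,y)dy=O(1)$. Since $r_n^{-4}\asymp n^4/N^2$, the three sums are $O(N/n^2)$, $O(1/n)$ and $O(1/N)$. They all tend to zero.

The limit of $\mathbb G_n(k)$ is given by Lindeberg's theorem. It remains to prove independence. Let $(S,Z)$ be a joint limit along a subsequence. For $y\in\R$, replace $p_n$ by
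$$\big(f_n(1+yn^{-1/2}\bar k_1),\ g_n(1+yn^{1/2}m^{-1}\bar k_2)\big),$$
where the bars denote centering. The log-likelihood ratio is $y\mathbb G_n(k)-y^2\Var(S)/2+o_{\mathbb P}(1)$. The mean of $Z_n(w)$ changes by $O(r_n^{-1/2}n^{-1/2})=o(1)$, and the first part of the proof applies to the new densities. So $Z_n(w)$, with its former centering, keeps the same limit law. Le Cam's third lemma gives $\E F(Z)e^{yS}=\E F(Z)\,\E e^{yS}$ for all $y$ and all bounded continuous $F$. Hence $S$ and $Z$ are independent. $\blacksquare$

\bigskip\noindent\textbf{B - The Gaussian problem and the proof of Theorem \ref{thgap}.}

\medskip We use the following result of Donoho \cite{donoho}. Let $Z\sim\cN(\theta,\Sigma)$, with $\Sigma$ known and invertible and $\theta$ in a compact convex subset of a Euclidean space. For a linear form $\Lambda$, the minimax mean squared error among affine rules is
\begin{equation}\label{don}
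\max_{\theta^0,\theta^1}\frac{\Lambda(\theta^1-\theta^0)^2}{4+|\Sigma^{-1/2}(\theta^1-\theta^0)|^2},
\end{equation}
and it is at most $5/4$ times the minimax mean squared error among all rules.

We call \emph{reduced} a problem in which $\theta_{l,2}=\theta_{l,3}=0$ is imposed. Its values do not depend on $a$. When $a=0$, they equal those of the full problem. Indeed, the last two coordinates are then observed exactly, and every $u\in\cC$ has $(u_1,0,0)\in\cC$. For $a=0$, formula (\ref{don}) is applied to the reduced problem.

For each $L\ge1$, equicontinuity gives a partition of $D$ into equal dyadic cubes $Q$ such that, for all $\zeta$, $Q$ and $i$,
\begin{equation}\label{fine}
\Big(\sum_{|l|\le L}b_l\Big)\sup_Q|c-c_Q|\le\frac1L,\qquad\sup_Qv_i\le\Big(1+\frac1L\Big)\inf_Qv_i .
\end{equation}
Here $c_Q$ is the average of $c$ on $Q$. In the finite problem $G_L(\zeta)$, we observe independent vectors
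$$Z_{l,Q}\sim\cN\Big(\theta_{l,Q},\ \mathrm{diag}\Big(\int_Q\sigma^2_{l,i}\Big)_{i\le3}\Big),\qquad\theta_{l,Q}\in b_l|Q|\,\cC,\quad|l|\le L,$$
and we estimate $\Lambda_L(\theta)=\sum c_Q\cdot\theta_{l,Q}$. Let $\cR_L$ and $\cA_L$ be its minimax risks among all rules and among affine rules.

Let $\Theta_L$ be the set of parameters of $G(\zeta)$ that vanish for $|l|>L$ and are constant on each cube. Let $\cR_L^\circ$ and $\cA_L^\circ$ be the two minimax risks of $G(\zeta)$ over $\Theta_L$.

\begin{lemma}\label{lemfin}
\textup{(a)} Uniformly on $\cZ$, $\cR_L$ and $\cR^\circ_L$ are within $C/L$ of $\cR$, and $\cA_L$ and $\cA_L^\circ$ are within $C/L$ of $\cA$.

\noindent\textup{(b)} The functions $\cR_L$ and $\cA_L$ are continuous. There is a bounded, jointly continuous function $\rho(\zeta,z)$ such that, for every $\zeta$, the rule $\rho(\zeta,\cdot)$ has maximal risk at most $\cR_L(\zeta)+1/L$ in $G_L(\zeta)$. The same holds for $\cA_L$, with $\rho$ affine in $z$ instead of bounded.
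\end{lemma}

\begin{proof}
(a) The weights $w_l=c\,1\{l\le0\}$ show that $\cR\le\cA\le C$. Clearly $\cR_L^\circ\le\cR$.

In $G(\zeta)$, apply a rule of $G_L(\zeta)$ to the integrals $\int_QdZ_l$, and add $\sum_{l<-L}\int c\cdot dZ_l$. The added term has variance at most $C2^{-Ld}$. The levels $l>L$ contribute at most $C2^{-2sL}$ to $\Lambda$. With (\ref{fine}), this gives $\cR^{1/2}\le\cR_L^{1/2}+C/L$.

On $\Theta_L$, the statistics $\int_Q\sigma_{l,i}^{-2}dZ_{l,i}$ are sufficient. After normalization, they form the problem $G_L(\zeta)$ with smaller variances. By (\ref{fine}), the variances are smaller by a factor of at most $\gamma^2=1+1/L$. Given data from $G_L(\zeta)$, divide them by $\gamma$ and add independent noise to reach these smaller variances. The parameter $\theta/\gamma$ is admissible, because $\cC$ is convex and contains $0$. Apply a rule for $\Theta_L$, multiply by $\gamma$, and average over the added noise. This gives $\cR_L\le(1+1/L)\cR^\circ_L$.

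All these operations preserve affine rules, so the same three inequalities hold for $\cA$.

(b) Parametrize $G_L$ by the points $\theta_{l,Q}/(b_l|Q|)$ of $\cC$. Rules may be truncated at a constant which bounds $\Lambda_L$. On $\{a>0\}$, the laws are continuous in $\zeta$ for the total variation, uniformly in the parameter, so $\cR_L$ is continuous there. So is $\cA_L$, by (\ref{don}). For a fixed $\zeta$ with $a>0$, the densities have an integrable envelope. So a bounded rule can be replaced by a bounded continuous one at an arbitrarily small cost.

These facts also hold for the reduced problem. Thus every $\zeta$, including those with $a=0$, has a nearly optimal rule which is bounded and continuous, or affine. The maximal risk of such a rule is continuous in $\zeta$, so the values are upper semicontinuous. They are lower semicontinuous at $a=0$, because they dominate the values of the reduced problem.

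Finally, cover $\cZ$ by finitely many open sets, on each of which one rule is within $1/L$ of the optimum. Combine these rules by a partition of unity, and use the convexity of the loss.
\end{proof}

Lemma \ref{lemfin} and Donoho's result give the first sentence of Theorem \ref{thgap}. The strict gap comes from the next lemma, where $\sgn0=1$.

\begin{lemma}\label{lemsine}
Let $(\rho,\rho')$ be a pair of statistics which is Gaussian under every $\theta$, with a fixed covariance matrix and variances at most $C_0$. Put $V=\Var\,\rho$, $\mu=\E_\theta\rho-\Lambda(\theta)$ and $\mu'=\E_\theta\rho'$. Suppose that, for some $B,B'\in[1/C_0,C_0]$ and all $\theta$,
$$|\mu|\le B,\qquad|\mu'-B'\sgn\mu|\le C_0(B-|\mu|).$$
Then there are $\varepsilon,\eta>0$, depending only on $C_0$, such that $\rho-\varepsilon\sin(\pi\rho'/(2B'))$ has maximal risk at most $B^2+V-\eta$.
\end{lemma}

\begin{proof}
Put $\omega=\pi/(2B')$, $\gamma=\mathrm{Cov}(\rho,\rho')$, $\chi=\exp(-\omega^2\Var(\rho')/2)$ and $\delta=B-|\mu|$. By Gaussian integration by parts, the risk is at most
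$$V+\mu^2-2\varepsilon\chi\,\big[\mu\sin(\omega\mu')+\gamma\omega\cos(\omega\mu')\big]+\varepsilon^2 .$$
The angle $\omega\mu'$ is within $\omega C_0\delta$ of $(\pi/2)\sgn\mu$. So the bracket is at least $B-C_1\delta$, where $C_1$ depends only on $C_0$. Also $\mu^2\le B^2-B\delta$. For $\varepsilon\le\min\{B/(2C_1),\chi B\}$, the risk is therefore at most $V+B^2-\varepsilon\chi B$. Both $\chi$ and $B$ are bounded below in terms of $C_0$.
\end{proof}

Now suppose that $\phi_{11}$ does not vanish, so that $|c_1|\ge c_0>0$. Take any $w$ with $B(w)^2+V(w)\le\sup_\cZ\cA+1$, and let $\rho$ be the corresponding centered affine rule. We have $V(w)\ge2\nu\kappa_1^2t_l^d\|w_{l,1}\|_2^2$. So there is a level $l$, depending neither on $\zeta$ nor on $w$, at which $\|w_{l,1}\|_2\le c_0/2$. Since $\osc(z)\ge|z_1|$, the term $B'$ of index $l$ in $B=B(w)$ is at least $b_lc_0/4$.

Let $\rho'$ be $\int(w_l-c)\cdot dZ_l$, shifted so that its mean $\mu'$ ranges over $[-B',B']$. Its variance is bounded by a constant. The other levels contribute at most $B-B'$ to the bias $\mu$, that is, $|\mu-\mu'|\le B-B'$. Hence $|\mu'-B'\sgn\mu|\le B-|\mu|$. Lemma \ref{lemsine} gives $\cR\le B(w)^2+V(w)-\eta$, with $\eta>0$ independent of $\zeta$ and $w$. So $\cR\le\cA-\eta$.

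The last sentence of Theorem \ref{thgap} follows from Theorems \ref{thmm} and \ref{thnorm}, which we prove next. $\blacksquare$

\bigskip\noindent\textbf{C - Proof of Theorems \ref{thmm}(i) and \ref{thnorm}(i).}

\medskip\noindent\emph{Step 1: the pilot.} Set aside $\lceil n/\log n\rceil$ observations of each sample. The remaining sizes are $n(1+o(1))$ and $m(1+o(1))$, which does not affect Theorem \ref{thclt}. Choose $i_n$ with $2^{i_n}\asymp n^{1/(2s+d)}$. Then
\begin{equation}\label{levels}
j_n-i_n\to\infty,\qquad2i_n-j_n\to\infty,\qquad2^{i_nd}=o(n).
\end{equation}
Let $\hat p$ be the linear wavelet estimator obtained by applying $K_{i_n}$ to the empirical measures of the reserved data. Replace it by $(1,1)$ if it leaves $[\kappa_1/2,2\kappa_2]^2$. Put $\Delta=p-\hat p$ and $\delta_n=n^{-s/(2s+d)}\log n$. Bernstein's inequality and a union bound over the scaling coefficients give
$$\sup_\cF\E\|\Delta\|_\infty^e=O(\delta_n^e)\qquad\text{for every }e\ge1.$$
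Let $\tilde p$ be a point nearest to $\hat p$ in a finite $(1/n)$-net of $\cF$. It satisfies the same bounds.

With $\Phi_e=\nabla^e\phi(\hat p)/e!$, Taylor's formula gives
\begin{equation}\label{taylor}
J(p)=J(\hat p)+\int\Phi_1[\Delta]+\int\Phi_2[\Delta,\Delta]+\int\Phi_3[\Delta,\Delta,\Delta]+O(\|\Delta\|_\infty^4),
\end{equation}
and $\delta_n^4=o(r_n)$.

\medskip\noindent\emph{Step 2: a variance bound.} Split the remaining data into three nearly equal parts. Let $\hat\Delta^{(i)}$ be the pair of empirical measures of part $i$, minus $\hat p\,dx$. Let $e\in\{2,3\}$. Let $T_1,\dots,T_e$ be linear combinations, with bounded coefficients, of at most three operators among the identity and the $K_j$. For $i<e$, suppose that $T_i$ involves only projections $K_j$ with $j\le e_i$. Given the pilot, the statistic $\int\Phi_e[T_1\hat\Delta^{(1)},\dots,T_e\hat\Delta^{(e)}]$ is unbiased for $\int\Phi_e[T_1\Delta,\dots,T_e\Delta]$. Its variance is at most
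\begin{equation}\label{var}
C\sum_{\emptyset\ne S\subset\{1,\dots,e\}}\|\Delta\|_\infty^{2(e-|S|)}\,n^{-|S|}\prod_{i\in S,\ i\ne\max S}2^{e_id}.
\end{equation}
To prove this, write each $\hat\Delta^{(i)}$ as $\Delta$ plus a noise. The three noises are independent, and their covariance operators on $L_2$ are at most $C/n$. So the term with noises in the positions $S$ has second moment at most $(C/n)^{|S|}$ times the squared $L_2$ norm of its kernel. In this norm, the operator in position $\max S$ is bounded on $L_2$. Each other noisy position costs $\sup_x\int T_i(x,y)^2dy\le C2^{e_id}$. Each position without noise costs $\|T_i\Delta\|_\infty^2\le C\|\Delta\|_\infty^2$.

\medskip\noindent\emph{Step 3: the linear and cubic terms.} Estimate the linear term of (\ref{taylor}) by its empirical version, using all the remaining data. The error is $n^{-1/2}\mathbb G_n(h)$, with $h=(h_1,h_2)$, up to a term of $L_2$ norm $o(n^{-1/2})$.

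For the cubic term, put $i_n'=\lceil(i_n+j_n)/2\rceil$ and
$$\Delta_0=K_{i_n}\Delta,\qquad E_0=\Delta-K_{i_n}\Delta,\qquad E_1=\Delta-K_{i'_n}\Delta,\qquad E_2=\Delta-K_{j_n}\Delta .$$
The $E_i$ are tails of the wavelet series of $p$. Writing the symmetric form $\Phi_3$ as a product, we have the identity
\begin{align*}
\Delta^3={}&\Delta_0^2(\Delta_0+3E_0)+3\Delta_0(E_0-E_2)(E_0+E_2)+(E_0-E_1)^2(E_0+2E_1)\\
&+\big\{3\Delta_0E_2^2+E_1^2(3E_0-2E_1)\big\}.
\end{align*}
We drop the braces. They are at most $C(\|\Delta\|_\infty2^{-2j_ns}+2^{-(2i_n+j_n)s})$, which is $o(r_n)$ in $L_2$ by (\ref{levels}). We estimate the other three terms as in Step 2. In each of them, $e_1,e_2\le j_n$ and $e_1+e_2\le i_n+j_n+1$. By (\ref{var}), the mean squared error is
$$O\big(2^{i_nd}Nn^{-3}+\delta_n^2Nn^{-2}+\delta_n^4n^{-1}\big)=o(r_n^2).$$

\medskip\noindent\emph{Step 4: the quadratic term.} With $K=K_{j_n-L}$, and for large $n$,
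$$\Phi_2[\Delta,\Delta]=\Phi_2[K\Delta,2\Delta-K\Delta]+\Phi_2[p-Kp,p-Kp].$$
Step 2 estimates the integral of the first part with mean squared error at most $C2^{-Ld}r_n^2+o(r_n^2)$. Put
$$\theta^{(n)}_{l,Q}=r_n^{-1}\sum_{\lambda\in\Gamma_{j_n+l},\ x_\lambda\in Q}q(\beta_\lambda).$$
This sum has $\nu2^{(j_n+l)d}|Q|$ terms. By (\ref{ball}) and (\ref{scale}), $\theta^{(n)}$ is a parameter of $G_L(p,a_n,\tau_n)$. In the second part, replace $\hat p$ by $p$ in $\Phi_2$, and use (\ref{diag}) and (\ref{fine}). Its integral equals $r_n\Lambda_L(\theta^{(n)})$, up to an error of $L_2$ norm at most $r_n(C/L+o(1))$.

Let $\widetilde J_L$ be the sum of $J(\hat p)$ and of all the estimates built so far. We have shown that, uniformly on $\cF$,
\begin{equation}\label{reduction}
\Big\|r_n^{-1}(\widetilde J_L-J(p))-1_{\{s=d/4\}}\mathbb G_n(h)+\Lambda_L(\theta^{(n)})\Big\|_{L_2(\mathbb P)}\le C/L+o(1).
\end{equation}

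\medskip\noindent\emph{Step 5: the critical levels.} Define $Z^{(n)}_{l,Q}$ as $\theta^{(n)}_{l,Q}$, with $U_\lambda$ in place of $q(\beta_\lambda)$. With $\rho$ as in Lemma \ref{lemfin}(b), put
$$\widehat J_{n,L}=\widetilde J_L+r_n\,\rho\big((\tilde p,a_n,\tau_n),Z^{(n)}\big).$$
Take any sequence $p_n\in\cF$. Every subsequence has a further subsequence along which $(p_n,a_n,\tau_n)\to\zeta$ and $\theta^{(n)}\to\theta$. By Theorem \ref{thclt} and the Cram\'er-Wold device, $Z^{(n)}$ then converges in law to the observation of $G_L(\zeta)$ under $\theta$. The convergence is joint with that of $\mathbb G_n(h)$, the limits are independent, and the squares are uniformly integrable. By (\ref{reduction}) and Lemma \ref{lemfin}, the estimator $\widehat J_{n,L}$ satisfies
$$\limsup_n\sup_\cF\big(\risk_n(p)-\cR_n^*(p)\big)\le C/L .$$
With the affine $\rho$, the same bound holds with $\cA_n^*$.

For any estimator, let $\epsilon_n(p)$ be the bounded Lipschitz distance from the law of $r_n^{-1}(\widehat J_n-J(p))$ under $p$ to the closed set of Gaussian laws. With the affine $\rho$, the same argument gives $\limsup_n\sup_\cF\epsilon_n\le C/L$. We conclude by letting $L=L_n$ tend to infinity slowly enough. $\blacksquare$

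\bigskip\noindent\textbf{D - Proof of Theorem \ref{thmm}(ii).}

\medskip Only the lower bound remains. The following lemma spares us an expansion of the likelihood.

\begin{lemma}\label{lemlr}
Let $\cL_n=d\bar P_n/dP_n$. Suppose that $\xi_n\rightsquigarrow\cN(0,I)$ under $P_n$, that $\xi_n\rightsquigarrow\cN(I,I)$ under $\bar P_n$, and that $\limsup P_n\cL_n^2\le e^I$. If $(T_n,\xi_n)\rightsquigarrow(T,\xi)$ under $P_n$, then $\bar P_nF(T_n)\to\E F(T)e^{\xi-I/2}$ for every bounded continuous $F$.
\end{lemma}

\begin{proof}
Let $H(x)=\min(e^{x-I/2},A)$. Since $P_n[\cL_nH(\xi_n)]=\bar P_nH(\xi_n)$, we have
\begin{align*}
\limsup P_n(\cL_n-H(\xi_n))^2&\le e^I-2\E H(\xi+I)+\E H(\xi)^2\\
&=\E\big(e^{\xi-I/2}-H(\xi)\big)^2 .
\end{align*}
This tends to zero as $A\to\infty$, and $P_n[F(T_n)H(\xi_n)]\to\E F(T)H(\xi)$.
\end{proof}

Take a sequence of estimators, and a subsequence along which $a_n\to a$, $\tau_n\to\tau$ and $\sup_\cO\risk_n\to R<\infty$. Fix $p\in\cO$ and put $\zeta=(p,a,\tau)$. By continuity on the compact set $\cZ$, it is enough to prove that $R\ge\sigma_0^2(\zeta)+\cR(\zeta)$.

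If $a=0$, we use the reduced problem and leave $g$ untouched throughout; all the terms below that concern the second sample are then absent. If $a>0$, we have $m\asymp n$.

\medskip\noindent\emph{Step 1: the priors.} Let
$$p_n^0=(f_n^0,g_n^0)=\Big(1-\frac1{\log n}\Big)K_{i_n}p+\frac{(1,1)}{\log n}.$$
If $\sigma_0>0$, choose $k$ such that $fk_1$ and $gk_2$ are finite sums of the $\psi_\lambda$ and $\int(fk_1^2+agk_2^2)=1$. We can make $\dot J=\int(fk_1h_1+agk_2h_2)$ as close to $\sigma_0$ as we wish. If $\sigma_0=0$, put $k=0$ and $\dot J=0$, and take $y=0$ below.

For $y\in\R$ and $\theta\in\Theta_L$, define the random pair
$$p_\beta=p_n^0+yn^{-1/2}(fk_1,agk_2)+\sum_{\lambda\text{ critical}}\beta_\lambda\psi_\lambda .$$
The $\beta_\lambda$ are independent. For $\lambda\in\Gamma_j$ with $j=j_n+l$, and $u=\theta_l(x_\lambda)/b_l\in\cC$, we take
$$\beta_\lambda=M2^{-j(s+d/2)}(\sqrt{u_1}\,\varepsilon_\lambda,\sqrt{u_2}\,\varepsilon_\lambda'),$$
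where $\varepsilon_\lambda$ and $\varepsilon'_\lambda$ are fair signs with $\sqrt{u_1u_2}\,\E\varepsilon_\lambda\varepsilon_\lambda'=u_3$. The vector $\beta_\lambda$ is symmetric, and
\begin{equation}\label{cov}
\E q(\beta_\lambda)=(1+o(1))\,\frac{r_n\theta_l(x_\lambda)}{\nu2^{jd}}.
\end{equation}
The components of $p_n^0$ that we perturb have no critical coefficient, and they satisfy their constraints with a relative margin of order $1/\log n$. So, for large $n$, every $p_\beta$ lies in $\cO$. Moreover $p_\beta\to p$ uniformly in $\beta$.

Expand $J$ around $p_n^0$. The term linear in $\beta$ is centered, and its variance is $O(r_n/N)=o(r_n^2)$ by Bessel's inequality. The term quadratic in $\beta$ is handled by (\ref{diag}), (\ref{cov}) and the law of large numbers. The other nonlinear terms are $O(r_n^{3/2})$. Hence, in probability,
\begin{equation}\label{target}
r_n^{-1}\big(J(p_\beta)-J(p_n^0)\big)\to y\dot J+\Lambda(\theta).
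\end{equation}

\medskip\noindent\emph{Step 2: the likelihood ratio.} Let $P_n$ be the law of the data under $p_n^0$, and let $\bar P_n$ be the mixture of their laws under $p_\beta$. With $\mathbb G_n$ centered at $p_n^0$, put
$$\xi_n=y\,\mathbb G_n(k)+Z_n\big((\theta_{l,i}/\sigma^2_{l,i})_{l,i}\big),\qquad I=y^2+\|\theta\|^2,\qquad\|\theta\|^2=\sum_{l,i}\int\frac{\theta_{l,i}^2}{\sigma_{l,i}^2}.$$
By Theorem \ref{thclt}, $\xi_n\rightsquigarrow\cN(0,I)$ under $P_n$. The same holds for $\xi_n-\E_{p_\beta}\xi_n$ under any sequence of pairs $p_\beta$. By (\ref{orders}), (\ref{cov}) and the law of large numbers, $\E_{p_\beta}\xi_n\to I$ in probability. So $\xi_n\rightsquigarrow\cN(I,I)$ under $\bar P_n$.

For the second moment, let $\delta=p_\beta-p_n^0$, and let $\delta'$ be built from an independent copy $\beta'$. Then
\begin{align*}
P_n\cL_n^2&=\E\Big(1+\int\frac{\delta_1\delta_1'}{f_n^0}\Big)^n\Big(1+\int\frac{\delta_2\delta_2'}{g_n^0}\Big)^m\\
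&\le\E\exp\Big(n\int\frac{\delta_1\delta_1'}{f_n^0}+m\int\frac{\delta_2\delta_2'}{g_n^0}\Big).
\end{align*}
The exponent is $y^2+o(1)+X'+X''$, where $X'$ is linear in $(\beta,\beta')$ and $X''=\sum_\lambda\beta_\lambda\cdot\gamma_\lambda(\beta')$ is bilinear. By Bessel's inequality and (\ref{orders}), the squared ranges of the independent summands of $X'$ add up to $O(N^{-1/2})$. So $\E e^{tX'}\to1$ for every $t$.

Let $\Omega_\lambda=\mathrm{diag}(n/f(x_\lambda),m/g(x_\lambda))$, and let $\Sigma_\lambda$ be the covariance matrix of $\beta_\lambda$. By (\ref{gram}), $\gamma_\lambda=\Omega_\lambda\beta'_\lambda+o(n\sqrt{r_n/N})$ uniformly. In particular $|\beta_\lambda\cdot\gamma_\lambda|=O(N^{-1/2})$. By symmetry,
\begin{align*}
\E[e^{tX''}\mid\beta']&=\prod_\lambda\E[\cosh(t\beta_\lambda\cdot\gamma_\lambda)\mid\beta']\\
&=\exp\Big(\frac{t^2}2\sum_\lambda\beta_\lambda'^{\top}\Omega_\lambda\Sigma_\lambda\Omega_\lambda\beta'_\lambda+o(1)\Big).
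\end{align*}
The last sum has $O(N)$ independent terms of size $O(1/N)$. So it is bounded and concentrated around its mean. By (\ref{cov}) and (\ref{scale}), half of this mean is
$$\frac12\sum_\lambda\tr\big((\Omega_\lambda\Sigma_\lambda)^2\big)=(1+o(1))\sum_{\lambda,i}\frac{n^2(\E q_i(\beta_\lambda))^2}{v_i(x_\lambda)}\longrightarrow\|\theta\|^2 .$$
Hence $\E e^{tX''}\to\exp(t^2\|\theta\|^2)$. H\"older's inequality, with $t\downarrow1$, gives $\limsup P_n\cL_n^2\le e^I$. Thus Lemma \ref{lemlr} applies.

\medskip\noindent\emph{Step 3: passage to the limit.} The statistic $T_n=r_n^{-1}(\widehat J_n-J(p_n^0))$ is tight under $P_n$. The statistic $\xi_n$ is the scalar product of the finite-dimensional parameter $(y,\theta)$ with a vector $\mathbf S_n$ that does not depend on this parameter. Along a further subsequence, $(T_n,\mathbf S_n)\rightsquigarrow(T,\mathbf S)$ under $P_n$. Let $\Pi_{y,\theta}$ be the law of $(T,\mathbf S)$ tilted by $e^{\xi-I/2}$. By Lemma \ref{lemlr}, (\ref{target}) and Fatou's lemma,
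\begin{equation}\label{limrisk}
\Pi_{y,\theta}\big(T-y\dot J-\Lambda(\theta)\big)^2\le R\qquad\text{for all }(y,\theta).
\end{equation}
Under $\Pi_{y,\theta}$, the vector $\mathbf S$ consists of the sufficient statistics of $G(\zeta)$ on $\Theta_L$ and, when $\sigma_0>0$, of an independent $S_0\sim\cN(y,1)$. The law of $T$ given $\mathbf S$ does not depend on the parameter, so $T$ is a randomized rule. If $\sigma_0=0$, this gives $R\ge\cR_L^\circ$.

If $\sigma_0>0$, give $y$ the prior $\cN(0,A)$ and put $\hat y=\E[y\mid S_0]$. The difference $y-\hat y$ is centered, has variance $A/(1+A)$, and is independent of $(T,\mathbf S)$. Also, $T-\hat y\dot J$ is a randomized rule for $\Lambda(\theta)$. So $R\ge\dot J^2A/(1+A)+\cR_L^\circ$. Let $A\to\infty$, $\dot J\to\sigma_0$ and $L\to\infty$. $\blacksquare$

\bigskip\noindent\textbf{E - Proof of Theorem \ref{thnorm}(ii).}

\medskip We keep the setting of Part D, and the estimators are now asymptotically normal at every point of $\cO$. By continuity, it is enough to prove $R\ge\sigma_0^2+\cA$ for a dense set of pairs $p\in\cO$. We show that $T$ is Gaussian under every $\Pi_{y,\theta}$, and that this forces it to behave like an affine rule.

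\medskip\noindent\emph{Step 1: from fixed to moving densities.} Recall the distance $\epsilon_n(p)$ of Part C. Along our subsequence the normalized errors are tight, so $\epsilon_n(p)\to0$ for each $p\in\cO$. For fixed $n$, the function $\epsilon_n$ is continuous, because the law of the data is continuous in total variation. When $a=0$, we use this only within each slice where $g$ is fixed.

For each $i\ge1$, the closed sets $\{\epsilon_n\le1/i\text{ for all }n\ge n_0\}$, $n_0\ge1$, cover the space. By Baire's theorem, the union of their interiors is open and dense, and the intersection of these unions over $i$ is dense. We take $p$ in this intersection. Then
\begin{equation}\label{moving}
\epsilon_n(p_n)\to0\qquad\text{whenever }p_n\to p
\end{equation}
(within the slice of $p$ if $a=0$).

\medskip\noindent\emph{Step 2: from moving densities to mixtures.} A mixture of Gaussian laws need not be Gaussian. We show that our priors do not produce a real mixture: for every statistic $F$ with $|F|\le1$,
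\begin{equation}\label{selfav}
\Var_\beta(\E_{p_\beta}F)=O(N^{-1/2}).
\end{equation}
Let $\cL^\lambda$ be the likelihood ratio, with respect to $p_\beta$, of the pair obtained by replacing $\beta_\lambda$ by $\beta'_\lambda$. The Efron-Stein inequality bounds the variance in (\ref{selfav}) by $\frac12\E\sum_\lambda(\E_{p_\beta}[F(\cL^\lambda-1)])^2$. Put $z_\lambda=\beta_\lambda'-\beta_\lambda$. The Gram matrix of the variables $\cL^\lambda-1$ has entries
$$\Big(1+z_{\lambda,1}z_{\mu,1}\int\frac{\psi_\lambda\psi_\mu}{f_\beta}\Big)^n\Big(1+z_{\lambda,2}z_{\mu,2}\int\frac{\psi_\lambda\psi_\mu}{g_\beta}\Big)^m-1 .$$
These vanish when the supports are disjoint, and they are $O(N^{-1/2})$ otherwise, by (\ref{orders}). So the matrix has operator norm $O(N^{-1/2})$. This norm bounds the sum over $\lambda$, which proves (\ref{selfav}).

Apply (\ref{selfav}) to a countable convergence-determining family of bounded continuous functions of $T_n$. For given $(y,\theta)$, we can then choose deterministic values $\beta=\beta(n)$ along which (\ref{target}) holds and the law of $T_n$ under $p_{\beta(n)}$ converges to the law of $T$ under $\Pi_{y,\theta}$. By (\ref{moving}), this law is Gaussian.

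\medskip\noindent\emph{Step 3: Gaussian rules behave like affine rules.} Fix two distinct parameters $(y^0,\theta^0)$ and $(y^1,\theta^1)$. Let $\Pi_u$, $0\le u\le1$, be the laws along the segment between them, and put
$$I'=(y^1-y^0)^2+\|\theta^1-\theta^0\|^2,\qquad\Lambda'=(y^1-y^0)\dot J+\Lambda(\theta^1-\theta^0).$$
Then $d\Pi_u/d\Pi_0=\exp(uS-u^2I'/2)$, where $S\sim\cN(0,I')$ under $\Pi_0$. Both $T$ and $S$ are Gaussian under $\Pi_0$. By the Cauchy-Schwarz inequality, $\Xi(z,u)=\Pi_0e^{zT+uS}$ is entire on $\mathbb C^2$, and $|\Xi|\le\exp(C'(1+|z|^2+|u|^2))$ for some $C'$.

The mean $\mu(u)$ and the variance $V(u)$ of $T$ under $\Pi_u$ also extend to entire functions. Since $T$ is Gaussian under each $\Pi_u$,
$$\Xi(z,u)=\exp\big(u^2I'/2+z\mu(u)+z^2V(u)/2\big)$$
for $u\in[0,1]$, and hence on $\mathbb C^2$. The exponent is entire and its real part is at most $C'(1+|z|^2+|u|^2)$. By the Borel-Carath\'eodory inequality on each complex line through the origin, it is a polynomial of degree at most two. So $V$ is constant and $\mu(u)=\mu(0)+\gamma u$, where $\gamma=\mathrm{Cov}_{\Pi_0}(T,S)$ satisfies $\gamma^2\le VI'$.

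The biases at $u=0$ and $u=1$ differ by $\Lambda'-\gamma$. So (\ref{limrisk}) gives
$$R\ge\frac{\gamma^2}{I'}+\frac{(\Lambda'-\gamma)^2}4\ge\frac{\Lambda'^2}{4+I'}.$$
The supremum of the right side over $y^1-y^0$ is
$$\dot J^2+\frac{\Lambda(\theta^1-\theta^0)^2}{4+\|\theta^1-\theta^0\|^2}.$$
By (\ref{don}), we get $R\ge\dot J^2+\cA_L^\circ$. Let $\dot J\to\sigma_0$ and $L\to\infty$. $\blacksquare$

\bigskip\noindent\textbf{F - Proof of Corollaries \ref{corone} and \ref{cordelta}.}

\medskip For Corollary \ref{corone}, we use the reduced problem, and we may suppose $c_1\not\equiv0$. The weights $w^\mu_l=\omega_l\sgn c_1$ minimize $V(w)+8\mu M^{-2}B(w)$, as one checks point by point. The function $\mu\mapsto B(w^\mu)$ is positive, continuous and nonincreasing. So some $\mu$ satisfies $8\mu M^{-2}=2B(w^\mu)$. For this $\mu$ and any $w$,
$$B(w)^2+V(w)\ge2B(w^\mu)B(w)-B(w^\mu)^2+V(w)\ge B(w^\mu)^2+V(w^\mu).$$

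For Corollary \ref{cordelta}, the functional enters the lower bounds only through its continuity and through (\ref{target}), whose limit is multiplied by $\Psi'(J(p))$. For the upper bounds, project $\widehat J_n$ on the interval $J(\tilde p)\pm\delta_n^{1/2}$ and apply $\Psi$. This interval contains $J(p)$ outside an event of probability $o(r_n^2)$. When it does, the projection does not increase the error, and $\Psi'=\Psi'(J(p))+o(1)$ on the interval. The projection is inactive with probability tending to one, so asymptotic normality is preserved. $\blacksquare$

\section{Annexe}\label{annexe}

We apply the same tools to the problem of \cite{dn}. We observe $y_k=\beta_k+n^{-1/2}\varepsilon_k$, $k\ge1$, with independent standard normal $\varepsilon_k$. We estimate $\sum\beta_k^2$ over the ellipsoid $\sum k^{2s}\beta_k^2\le M^2$, where $0<s<1/4$. In this section, $N=n^{2/(4s+1)}$ and $r_n=N^{-2s}=N^{1/2}/n$.

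Let $\cR_S$ be the minimax mean squared error for estimating $\int\theta$ from
$$dZ(t)=\theta(t)\,dt+\sqrt2\,dW(t),\qquad t>0,$$
where $\theta\ge0$ is bounded, has compact support in $(0,\infty)$, and satisfies $\int t^{2s}\theta(t)dt\le M^2$. Let
$$\cA_S=\min_{T>0}\Big\{\frac{M^4}{4T^{4s}}+\frac{16s^2T}{(2s+1)(4s+1)}\Big\}.$$

\begin{theorem}
The minimax mean squared error over the ellipsoid is $r_n^2(\cR_S+o(1))$. Among polynomials of degree at most two in the observations, it is $r_n^2(\cA_S+o(1))$. Moreover, $\cR_S<\cA_S$.
\end{theorem}

The second statement is essentially that of \cite{dn}; we include its short proof.

\medskip\noindent\emph{Finite problems.} Cut $[1/L,L)$ into finitely many intervals $Q=[t_Q,t'_Q)$ with $(t_Q'/t_Q)^{2s}\le1+1/L$. We observe independent $Z_Q\sim\cN(\theta_Q,2|Q|)$, with $\theta_Q\ge0$, and we estimate $\sum\theta_Q$. Let $\cR_L$ be the minimax risk under the constraint $\sum t_Q^{2s}\theta_Q\le M^2$. Let $\cR_L^\circ$ be the minimax risk under $\sum t_Q'^{2s}\theta_Q\le M^2$. Restriction to step functions, truncation and rescaling give, as in Lemma \ref{lemfin}(a),
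$$\cR_L^\circ\le\cR_S,\qquad\cR_S^{1/2}\le\cR_L^{1/2}+\eta_L,\qquad\cR_L\le(1+1/L)^2\cR_L^\circ,$$
where $\eta_L=\sqrt{2/L}+M^2L^{-2s}$. So both values tend to $\cR_S$.

\medskip\noindent\emph{Upper bound.} For a bounded interval $Q$, put $Z_Q^{(n)}=r_n^{-1}\sum_{k/N\in Q}(y_k^2-1/n)$. Up to a term of $L_2$ norm at most $2Mn^{-1/2}/r_n=o(1)$, it equals
$$r_n^{-1}\sum_{k/N\in Q}\beta_k^2+N^{-1/2}\sum_{k/N\in Q}(\varepsilon_k^2-1).$$
The first terms form a parameter of the problem defining $\cR_L$. The second terms converge to independent $\cN(0,2|Q|)$ variables. Apply a bounded, continuous and nearly minimax rule, add $Z^{(n)}_{(0,1/L)}$, and multiply by $r_n$. This bounds the upper limit of the normalized minimax risk by $(\cR_L^{1/2}+\eta_L)^2$.

\medskip\noindent\emph{Lower bound.} Let $\theta$ be a parameter of the problem defining $\cR_L^\circ$, and let $N_Q$ be the number of $k$ with $k/N\in Q$. For these $k$, put $\beta_k=\pm(r_n\theta_Q/N_Q)^{1/2}$ with independent fair signs, and put $\beta_k=0$ elsewhere. These sequences lie in the ellipsoid, and $\sum\beta_k^2=r_n\sum\theta_Q$. Take
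$$\xi_n=\sum_Q\frac{\theta_QZ_Q^{(n)}}{2|Q|},\qquad I=\sum_Q\frac{\theta_Q^2}{2|Q|}.$$
Then $\xi_n$ tends to $\cN(0,I)$ under $\beta=0$ and to $\cN(I,I)$ under the mixture. The second moment of the likelihood ratio is $\prod_k\cosh(n\beta_k^2)\le e^{I+o(1)}$. Lemma \ref{lemlr} and Step 3 of Part D bound the lower limit of the normalized minimax risk from below by $\cR_L^\circ$. Letting $L\to\infty$ proves the first statement.

\medskip\noindent\emph{Quadratic estimators.} Averaging over sign changes does not increase the maximal risk, and it leads to the form $w_0+\sum w_k(y_k^2-1/n)$. Define $T$ by $(TN)^{-2s}=\sup_k(1-w_k)k^{-2s}$, and put $w(t)=(1-(t/T)^{2s})_+$. Comparing $\beta=0$ with the points of the axes, we see that the maximal absolute bias is at least $r_nM^2T^{-2s}/2$. Since $w_k^2\ge w(k/N)^2$, the variance is at least $r_n^2(2\int w^2-2/N)$. Now $2\int w^2=16s^2T/((2s+1)(4s+1))$, which gives the lower bound $\cA_S$. It is attained by $w_k=w(k/N)$ and $w_0=r_nM^2T^{-2s}/2$, with the optimal $T$.

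\medskip\noindent\emph{The gap.} With the optimal $T$, put $B=M^2T^{-2s}/2$ and
$$\rho=B+\int w\,dZ,\qquad\rho'=B-\int_0^{2T}(1-w)\,dZ .$$
Then $B^2+\Var\,\rho=\cA_S$. Let $x=\int_0^{2T}(1-w)\theta$ and $z=\int_{2T}^\infty\theta$. The constraint on $\theta$ gives $x+4^sz\le2B$. In the notation of Lemma \ref{lemsine}, $\mu=B-x-z$ and $\mu'=B-x$, so $|\mu|\le B$.

If $\mu\ge0$, then $|\mu'-B|=x\le B-\mu$. If $\mu<0$, then $B+\mu\ge(4^s-1)z$, and so
$$|\mu'+B|=B+\mu+z\le\frac{4^s}{4^s-1}(B-|\mu|).$$
Lemma \ref{lemsine} applies with $B'=B$, and gives $\cR_S<\cA_S$. $\blacksquare$

\end{document}
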